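# Convergence of the Iterates of a Hybrid Descent Algorithm: A Sharp Wolfe Threshold for Morse–Bott Functions and a Linear Rate for Analytic Polyak–Łojasiewicz Functions on Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Wang, Tian and Pang proved that their hybrid conjugate gradient method with Wolfe steps satisfies $\liminf\|g_k\|=0$, provided that its conjugate parameter stays below a fixed fraction of the Dai–Yuan parameter. We remove this proviso and then prove convergence of the whole sequence of iterates in two settings that allow non-isolated stationary points. No angle condition is assumed. First, let the iterates be bounded, the Hessian locally Lipschitz, and the stationary accumulation points of Morse–Bott type. Then the iterates have finite length if the curvature parameter satisfies $\sigma_2\le 1/2$. This threshold is sharp: whenever $\sigma_1<1/2<\sigma_2$, suitable strong Wolfe steps produce a bounded, nonconvergent sequence for a quartic polynomial in three variables. Second, let the objective be real analytic and satisfy the Polyak–Łojasiewicz inequality on a bounded initial level set. Then the iterates converge R-linearly for all Wolfe parameters.

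**Keywords:** hybrid conjugate gradient method; Wolfe line search; convergence of iterates; Morse–Bott function; Polyak–Łojasiewicz inequality

**MSC:** 65K05; 90C26

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ has a continuous gradient $g$. A conjugate gradient (CG) method generates $x_{k+1}=x_k+\alpha_kd_k$ with $d_0=-g_0$. We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The step length $\alpha_k>0$ satisfies the standard Wolfe conditions

$$f_{k+1}\le f_k+\sigma_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma_2g_k^Td_k,\qquad 0<\sigma_1<\sigma_2<1.\tag{2}$$

The strong Wolfe conditions also require $|g_{k+1}^Td_k|\le\sigma_2|g_k^Td_k|$.

The conjugate parameters of Hestenes and Stiefel [2] and of Dai and Yuan [3], and their hybrid from [4], are

$$\beta^{HS}_{k+1}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k},\qquad \beta^{DY}_{k+1}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta^{H2}_{k+1}=\max\{0,\min\{\beta^{DY}_{k+1},\beta^{HS}_{k+1}\}\}.$$

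Zhang and Zhou [5] used the hybrid parameter in the direction

$$d_{k+1}=-\gamma_{k+1}g_{k+1}+\beta_{k+1}d_k,\qquad \gamma_{k+1}=1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}.\tag{3}$$

With a damping factor from [6], Wang, Wang, Tian and Pang [1] obtained the NMHSDY method, which is (3) with

$$\beta^N_{k+1}=\max\{0,\min\{\beta^{DY}_{k+1},\vartheta_k\beta^{HS}_{k+1}\}\},\qquad \vartheta_k=1-\frac{(g_{k+1}^Td_k)^2}{\|g_{k+1}\|^2\|d_k\|^2}.\tag{4}$$

Their main result [1, Theorem 2] gives $\liminf\|g_k\|=0$. It assumes a bounded level set, a Lipschitz gradient, and

$$l_{k+1}:=\beta_{k+1}/\beta^{DY}_{k+1}\le1-\sigma_2.\tag{5}$$

The method does not enforce (5), and the remaining case is treated in [1] by changing the conjugate parameter. Conclusions of the same $\liminf$ type are known for broad classes of methods through the work of Gilbert and Nocedal [7] and its three-term extension [8]. A modified CG method for non-Lipschitz gradients is given in [9].

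A $\liminf$ statement does not show that the iterates converge, or even that the gradients tend to zero. Absil, Mahony and Andrews [10] proved convergence of bounded iterates for analytic objectives and Wolfe steps, but under an angle condition, which (3) does not enforce. For non-isolated solutions, the Morse–Bott property is related to the Polyak–Łojasiewicz (PL) inequality in [11,12]. Momentum methods with a fixed coefficient below one are analyzed in [13,14]. In (3), by contrast, the momentum coefficient depends on the line search and can exceed one.

We obtain the following results for the unmodified method.

* Condition (5) and the Lipschitz assumption can be dropped from [1, Theorem 2] (Theorem 1). This preparatory result adapts the argument of [7].
* If the Hessian is locally Lipschitz and the stationary accumulation points are Morse–Bott, bounded iterates converge and have finite length whenever $\sigma_2\le1/2$. The same holds for any $\sigma_2$ under a condition weaker than (5). Saddle points are allowed (Theorem 2).
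* If $f$ is analytic and satisfies the PL inequality on a bounded initial level set, the iterates converge R-linearly for all Wolfe parameters (Theorem 3).
* For $\sigma_1<1/2$, the threshold in Theorem 2 is sharp, and analyticity in Theorem 3 cannot be weakened to $C^\infty$ (Theorem 4 and Remark 2).

To our knowledge, Theorems 2–4 are new. Section 2 states the algorithm and its descent properties. Section 3 proves convergence, Section 4 gives the counterexample, and Section 5 concludes.

## 2. Motivation, Algorithm, and Descent Properties

The proof of [1, Theorem 2] uses only the comparison of $\beta^N$ with $\beta^{DY}$. We also use the comparison with $\beta^{HS}$, which suppresses the momentum whenever the gradient changes little. The positive results need nothing else, so they cover the following family. It contains NMHSDY and the $\beta^{H2}$ method of [5].

**Algorithm 1** (hybrid descent family).

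* **Step 0.** Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
* **Step 1.** Stop if $g_k=0$.
* **Step 2.** Take any $\alpha_k>0$ satisfying (2), and set $x_{k+1}=x_k+\alpha_kd_k$.
* **Step 3.** Take $\beta_{k+1}\in[0,\beta^{H2}_{k+1}]$, for example (4), and compute $d_{k+1}$ by (3).
* **Step 4.** Increase $k$ by one and return to Step 1.

We assume throughout that the algorithm does not stop. As observed in [1,5], formula (3) gives $g_k^Td_k=-\|g_k\|^2$. Set

$$\rho_k=\|g_k\|,\quad e_k=\frac{d_k}{\|d_k\|},\quad w_k=-g_k^Te_k=\frac{\rho_k^2}{\|d_k\|},\quad c_k=\frac{w_k}{\rho_k}\in(0,1],$$

$$h_k=\|x_{k+1}-x_k\|,\quad \delta_k=f_k-f_{k+1},\quad r_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad b_k=\frac{l_{k+1}}{1-r_k},\quad B=\frac1{1-\sigma_2}.$$

Thus $c_k$ is the cosine of the angle between $d_k$ and $-g_k$. By (2), $r_k\le\sigma_2$ and

$$\delta_k\ge\sigma_1h_kw_k,\qquad w_k\le B\|y_k\|.\tag{6}$$

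Since $d_k^Ty_k=(1-r_k)\rho_k^2$, we have $\beta_{k+1}=b_k\rho_{k+1}^2/\rho_k^2$ and

$$0\le l_{k+1}\le\min\Big\{1,\frac{[g_{k+1}^Ty_k]_+}{\rho_{k+1}^2}\Big\},\qquad b_k\le Bl_{k+1},\qquad \gamma_{k+1}=1-b_kr_k\in[-B,2].\tag{7}$$

**Lemma 1.** *Let $\lambda_k=\beta_{k+1}\|d_k\|/\|d_{k+1}\|$, so that $e_{k+1}=\lambda_ke_k-\gamma_{k+1}g_{k+1}/\|d_{k+1}\|$. Then*

$$(1-c_{k+1})w_k\le b_kw_{k+1},\tag{8}$$

$$\|e_{k+1}-e_k\|\le2|\gamma_{k+1}|c_{k+1}.\tag{9}$$

*If $\gamma_{k+1}\ge0$, then $\lambda_k\le1$ and $b_k\le1+l_{k+1}$.*

**Proof.** The vector $d_{k+1}+g_{k+1}$ is an orthogonal projection of $\beta_{k+1}d_k$. Hence $\|d_{k+1}\|\le\rho_{k+1}+\beta_{k+1}\|d_k\|$, which is equivalent to (8). We have $|1-\lambda_k|\le\|e_{k+1}-\lambda_ke_k\|=|\gamma_{k+1}|c_{k+1}$, and (9) follows. The last two claims follow from the identities

$$\lambda_k^2=1-\gamma_{k+1}(2-\gamma_{k+1})c_{k+1}^2,\qquad b_k=1+l_{k+1}-\gamma_{k+1}.\qquad\square$$

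## 3. Convergence for Nonconvex Functions

**Assumption 1.** *The sequence $\{x_k\}$ is bounded.*

This holds when the level set $\mathbb L=\{x:f(x)\le f_0\}$ is bounded. Put $f^*=\lim f_k$ and $\Delta_k=f_k-f^*>0$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on the iteration indices. We use the integral comparison

$$\sum_{j\ge k}\delta_j\Delta_j^{s-1}\le\Delta_k^s/s\qquad(0<s\le1).\tag{10}$$

### 3.1. Continuously Differentiable Functions

**Theorem 1.** *If $f\in C^1$ and Assumption 1 holds, then $\liminf\|g_k\|=0$.*

**Proof.** We follow the strategy of [7]. Suppose that $\rho_k\ge\bar\rho>0$ for all $k$. If $w_k$ stayed away from zero along a subsequence, the first inequality in (6) would give $h_k\to0$ there. Uniform continuity would then give $y_k\to0$, contradicting the second inequality. Hence $w_k\to0$ and $c_k\to0$, and $\|e_{k+1}-e_k\|\to0$ by (9).

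The gradient is bounded and uniformly continuous on the set of iterates. By (7) and (8), there is therefore a constant $C$ such that, for large $k$,

$$w_k/w_{k+1}\le2B\|y_k\|/\bar\rho\le\tfrac12+Ch_k.$$

Let $D$ be the diameter of $\{x_k\}$, and fix a positive integer $N\ge4CD$. For large $k$ and $k\le j<k+N$ we have $e_j^Te_k\ge1/2$, so $\sum_{j=k}^{k+N-1}h_j\le2D$. The arithmetic–geometric mean inequality gives $w_k/w_{k+N}\le(1/2+2CD/N)^N\le1$ for all large $k$. This contradicts $w_k\to0$. □

### 3.2. Morse–Bott Functions

A stationary point $\bar x$ is *Morse–Bott* if, near $\bar x$, the stationary set $S$ is a $C^1$ submanifold whose tangent space at $\bar x$ is $\ker\nabla^2f(\bar x)$. The Hessian may be indefinite. Nondegenerate stationary points have this property, as do local minimizers around which a $C^2$ function satisfies the PL inequality [11].

**Assumption 2.** *The Hessian of $f$ is locally Lipschitz, and every stationary accumulation point of $\{x_k\}$ is Morse–Bott.*

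**Assumption 3.** *$\gamma_k\ge0$ for all large $k$.*

By (7), Assumption 3 holds if $l_{k+1}\le(1-\sigma_2)/\sigma_2$ for all large $k$. It is therefore implied by (5), and it is automatic when $\sigma_2\le1/2$. Assumptions 1–3 are in force in this subsection, and all indices are taken large enough that $\gamma_k\ge0$.

We first record the standard splitting into normal and tangential parts; compare [11,13].

**Lemma 2.** *On a ball around each stationary accumulation point there is a Lipschitz field of orthogonal projectors $P(x)$ such that, for all $v\in\mathbb R^n$,*

$$|f(x)-f^*|\lesssim\|g(x)\|^2,\qquad\|P(x)g(x)\|\lesssim\|g(x)\|^2,\qquad\|\nabla^2f(x)v\|\gtrsim\|(I-P(x))v\|.$$

**Proof.** Let $\bar x$ be the point. Let $P(x)$ be the spectral projector of $\nabla^2f(x)$ for the eigenvalues that tend to zero as $x\to\bar x$. The spectral gap gives Lipschitz continuity and the third estimate.

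For $p\in S$ near $\bar x$ we have $f(p)=f^*$ and $T_pS\subset\ker\nabla^2f(p)\subset\operatorname{ran}P(p)$. These spaces coincide, since the outer two have the same dimension. If $p\in S$ is nearest to $x$, then $P(p)(x-p)=0$ and

$$g(x)=\nabla^2f(p)(x-p)+O(\|x-p\|^2).$$

Thus $\|g(x)\|\asymp\|x-p\|$, while $f(x)-f^*$, $P(p)g(x)$ and $(P(x)-P(p))g(x)$ are all $O(\|x-p\|^2)$. □

By compactness, finitely many of these balls suffice, and $x_k$ lies in the concentric half of one of them whenever $k$ is large and $\rho_k$ is small. Together with (6), this gives

$$\Delta_k\lesssim\rho_k^2,\qquad w_k\lesssim h_k,\qquad w_k^2\lesssim\delta_k.\tag{11}$$

Call step $k$ *active* if $\|y_k\|\ge\rho_k/(8B)$. An active step has $h_k\gtrsim\rho_k$, so

$$w_k\rho_k\lesssim\delta_k.\tag{12}$$

For an inactive step with $c_{k+1}\le1/2$, (7) and (8) give $c_k\le c_{k+1}/4$, and also $\rho_k\le\frac87\rho_{k+1}$. Hence

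$$c_k\le\tfrac12c_{k+1},\qquad w_k\le\tfrac12w_{k+1},\qquad w_k\rho_k\le\tfrac12w_{k+1}\rho_{k+1}.\tag{13}$$

Put $\nu_k=\|\nabla^2f(x_k)e_k\|$. Call step $k$ *straight* if $h_k+c_{k+1}\le\eta\nu_k$, where $\eta$ is fixed in the next lemma. Along straight steps the gradient moves almost on a line, which limits its total rotation.

**Lemma 3.** *There are $a,\kappa\in(0,1)$ and $\eta>0$ such that, if $i\le j$ and steps $i,\dots,j-1$ are straight, then*

$$w_i\Delta_{i+1}^{p/2}\lesssim\kappa^{j-i}w_j\rho_j^p\qquad\text{for }p\in\{a,1\}.\tag{14}$$

**Proof.** The function $q\min\{B(1-q),2-q\}$ is less than one on $[0,1]$. So we can fix $a\in(1/2,1)$ with

$$\kappa_0:=\max_{0\le q\le1}q^a\min\{B(1-q),2-q\}<1.$$

The case $j=i$ follows from (11), so let $j>i$. The vectors $v_k=\nabla^2f(x_k)e_k$ satisfy

$$y_k=h_k(v_k+O(h_k)),\qquad v_{k+1}=v_k+O(h_k+c_{k+1}).\tag{15}$$

Thus $\angle(y_{k-1},y_k)=O(\eta)$ for $i<k<j$. For small $\eta$, a straight step has $c_{k+1}=O(\eta)\le1/2$. Then (8) gives $b_k>0$, and (7) gives $g_{k+1}^Ty_k>0$.

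Let $\phi_k=\angle(g_k,y_k)$ and $\psi_k=\angle(g_{k+1},y_k)<\pi/2$. Since $g_{k+1}=g_k+y_k$, the angle $\omega_k=\angle(g_k,g_{k+1})$ equals $\phi_k-\psi_k$. For $i<k<j$ we have $\phi_k\le\psi_{k-1}+O(\eta)$. Consequently,

$$\sum_{i<k<j}\omega_k\le\frac\pi2+O(\eta)(j-i),\qquad q_k:=\frac{\rho_k}{\rho_{k+1}}\le1+O(\eta)\quad(i<k<j).$$

For these $k$, (7) gives $l_{k+1}\le[1-q_k\cos\omega_k]_+\le[1-q_k]_++2\omega_k$. Since $b_k\le\min\{Bl_{k+1},1+l_{k+1}\}$, we obtain $b_kq_k^p\le\kappa_0+O(\omega_k+\eta)$. By (8),

$$w_k\rho_k^p\le\kappa_0\exp\big(O(\omega_k+\eta)\big)\,w_{k+1}\rho_{k+1}^p.$$

Multiplying, and taking $\eta$ small, we get $w_{i+1}\rho_{i+1}^p\lesssim\kappa^{j-i}w_j\rho_j^p$ for some $\kappa<1$. Finally, $w_i\le2Bw_{i+1}$ and $\Delta_{i+1}\lesssim\rho_{i+1}^2$. □

Set $M=2/(1-a)$ and $\epsilon=1/(2M+6)$, so that $\epsilon<(1-a)/4$. Let $W_k=w_k/\sqrt{\Delta_k}$. By (11), $W_k\gtrsim c_k$.

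**Lemma 4.** *If $c_m\ge\Delta_m^\epsilon$ for infinitely many $m$, then $\inf_kW_k>0$.*

**Proof.** Take such an $m$ for which $t=\Delta_m^\epsilon$ is sufficiently small. All constants below are independent of $m$. Since $W_m\gtrsim t$, we have $W_m\ge t^M$. Suppose that $j\ge m$ is the first index with $W_{j+1}<t^M$. By (6), (10) and (11),

$$\sum_{k=m}^j(h_k+w_k)\lesssim t^{-M}\sum_{k=m}^j\frac{\delta_k}{\sqrt{\Delta_k}}\lesssim t^{-M}\sqrt{\Delta_m}=t^3.\tag{16}$$

In particular, $\rho_m\le w_m/t\lesssim t^2$. So $x_m,\dots,x_{j+1}$ lie in one ball of Lemma 2. Write $P_k=P(x_k)$. Since $\lambda_k\le1$, Lemmas 1 and 2 give

$$\|P_{k+1}e_{k+1}\|\le\|P_ke_k\|+O(h_k+w_{k+1}).$$

Also, $t\le c_m\le\|(I-P_m)e_m\|+O(\rho_m)$. By (16), it follows that $\|(I-P_k)e_k\|^2\ge t^2-O(t^3)$, and hence $\nu_k\gtrsim t$, for $m\le k\le j$. There is thus a constant $\eta_1\in(0,1/2)$ such that step $k\in[m,j]$ is straight whenever $c_{k+1}<\eta_1t$.

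Let $i\in[m,j+1]$ be the last index with $c_i\ge\eta_1t$. Then $W_i\gtrsim t$, so $i\le j$, and steps $i,\dots,j$ are straight. Since $W_{j+1}<W_j$, we have $w_{j+1}<w_j$. By (13), step $j$ is active, and (12) gives $\rho_j/\sqrt{\Delta_j}\lesssim1/W_j$. Using (14) if $i<j$ and (11) if $i=j$, we find

$$t\lesssim W_i\lesssim W_j\big(\rho_j/\sqrt{\Delta_j}\big)^a\lesssim W_j^{1-a}.$$

But (8) gives $W_j\le2BW_{j+1}<2Bt^M$. Therefore $t\lesssim t^2$, which is false for small $t$. Hence $W_k\ge t^M$ for all $k\ge m$. □

**Lemma 5.** *If $c_k<\Delta_k^\epsilon$ for all large $k$, then $\sum_kc_k<\infty$.*

**Proof.** Let $z_k\ge0$ be bounded, with $z_k\le z_{k+1}/2$ at all large inactive indices. Summing these inequalities shows that $\sum z_k<\infty$ as soon as the sum over active indices is finite. By (12) and (13), $\sum w_k\rho_k<\infty$. By (10), the sequence

$$A_k=\delta_k\Delta_k^{\epsilon/2-1}+w_k\rho_k$$

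is therefore summable. In view of (13), it suffices to find, for each large active $k$, an index $j\ge k$ with

$$c_k\lesssim\kappa^{(j-k)/2}A_j.\tag{17}$$

Put $t=\Delta_k^{\epsilon/4}$, so that $c_i<t^4$ for all $i\ge k$. By (6), $c_k\lesssim\delta_k/(h_k\rho_k)$. In the following three cases we take $j=k$.

* If $\Delta_{k+1}\le\Delta_k/2$, then $c_k\le2\delta_k\Delta_k^{\epsilon-1}\lesssim A_k$.
* If $h_k>t^4$, then $c_k\lesssim\delta_k\Delta_k^{-\epsilon-1/2}\lesssim A_k$.
* If $h_k\le t^4$ and $\nu_k\le t^2$, then $\rho_k\lesssim\|y_k\|\lesssim t^2h_k$ by (15). So $c_k\lesssim t^2\delta_k/\Delta_k\le A_k$.

In the remaining case, let $j>k$ be the first index with $h_j>t^4$ or $j-k\ge1/t$. By (15), $\nu_i\ge t^2-O(t^3)$ for $k\le i<j$, so these steps are straight. Since $\Delta_{k+1}>\Delta_k/2$, (11) and (14) give

$$c_k\lesssim\kappa^{j-k}w_j\rho_j^p\,\Delta_k^{-(1+p)/2},\qquad p\in\{a,1\}.$$

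If $h_j>t^4$, then $w_j\lesssim\delta_j\Delta_k^{-\epsilon}$. Taking $p=a$ gives (17), because $\rho_j$ is bounded, $\Delta_j\le\Delta_k$ and $\epsilon+(1+a)/2\le1-\epsilon/2$. If $j-k\ge1/t$, then $\kappa^{(j-k)/2}\le\Delta_k$ for large $k$, and taking $p=1$ gives (17). □

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\sigma_2\le1/2$ or, more generally, that Assumption 3 holds. Then*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty,$$

*and $x_k$ converges to a stationary point $x^*$. In particular, $\|g_k\|\to0$. Moreover, one of the following holds:*

1. *$\|d_k\|\lesssim\|g_k\|$, the values $f_k$ converge Q-linearly, and the iterates converge R-linearly;*
2. *$d_k/\|d_k\|$ converges to a unit vector in $\ker\nabla^2f(x^*)$.*

*The first alternative therefore holds whenever $\nabla^2f(x^*)$ is nonsingular.*

**Proof.** Under the hypothesis of Lemma 4, $w_k\gtrsim\sqrt{\Delta_k}$. Then $\delta_k\gtrsim\Delta_k$ by (11). As in the usual Łojasiewicz argument [10], (6) and (10) give $\sum_{j\ge k}h_j\lesssim\sqrt{\Delta_k}$. The limit $x^*$ is stationary by Theorem 1. Hence $\rho_k\lesssim\|x_k-x^*\|\lesssim w_k$, and the first alternative follows.

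Otherwise Lemma 5 applies, and (9) shows that $e_k$ converges to some $e$. For large $k$ we have $h_k\le2e^T(x_{k+1}-x_k)$, so $\sum h_k<\infty$ by Assumption 1. Again the limit is stationary. If $\nabla^2f(x^*)e\ne0$, all late steps are straight, and letting $j\to\infty$ in (14) gives a contradiction. □

**Remark 1.** Replacing $\beta^N_{k+1}$ by $\min\{\beta^N_{k+1},\|g_{k+1}\|^2/|g_{k+1}^Td_k|\}$ enforces Assumption 3. (The quotient is $+\infty$ when its denominator vanishes.) With this cap, Theorem 2 holds for every $\sigma_2<1$.

### 3.3. Analytic Functions

We now drop Assumption 3. The next theorem covers, in particular, the values $\sigma_1=0.2$ and $\sigma_2=0.85$ used in [1].

**Theorem 3.** *Let $f$ be real analytic on $\mathbb R^n$, let $\mathbb L$ be bounded, and suppose that $\|g(x)\|^2\ge2\mu(f(x)-\min f)$ on $\mathbb L$ for some $\mu>0$. Then, for all $0<\sigma_1<\sigma_2<1$, the iterates of Algorithm 1 converge R-linearly to a minimizer.*

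**Proof.** *Step 1: restrictions to lines.* Let $T=\operatorname{diam}\mathbb L+1$. Consider the segments $x+te$ with $x\in\mathbb L$, $\|e\|=1$ and $0\le t\le T$.

We use Gabrielov's finiteness theorem [15,16] in the following form. If $G(p,t)$ is real analytic near a compact set $Q\times[0,T]$, there is an $N_0$ such that, for each $p\in Q$, the function $G(p,\cdot)$ either vanishes on $[0,T]$ or has at most $N_0$ zeros there. Apply this to the $t$-derivatives of the squared components of $g(x+te)$. We obtain:

**(a)** Each segment can be cut at no more than $nN_0$ points so that, on every piece, each component of $g$ keeps its sign and has monotone modulus.

Since $\mathbb L$ is bounded, the analytic function $F(t)=f(x+te)-\min f$ is not constant. By compactness, there are an integer $m$ and $\tau,c>0$, common to all segments, with the following property. On every subinterval of length at most $\tau$, some derivative $F^{(i)}$ with $1\le i\le m$ has modulus at least $c$ throughout. Put $N_1=m\lceil T/\tau\rceil$. Among any $N_1+1$ points, $m+1$ lie in one such subinterval. The mean value theorem for divided differences then gives:

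**(b)** If $N_1+1$ points of $[0,T]$ are pairwise at least $\ell$ apart, then $|F|\gtrsim\min\{\ell,1\}^m$ at one of them.

*Step 2: critical windows.* By Theorem 1 and the PL inequality, $f^*=\min f$. The PL inequality and local Lipschitz continuity of $g$ give $\rho_k^2\asymp\Delta_k$. Put $u_k=1/c_k\ge1$. By (7) and (8),

$$u_{j+1}\le1+Bl_{j+1}u_j\rho_{j+1}/\rho_j.$$

So there is $K\ge2$ such that $\rho_j\le K\rho_i$ for $j\ge i$, $u_{j+1}\le Ku_j$ for all $j$, and

$$u_{j+1}\le Ku_j\min\{l_{j+1},\rho_{j+1}/\rho_j\}\qquad\text{if }u_{j+1}\ge2.\tag{18}$$

Set $C_0=nN_0+2Kn(nN_0+1)+1$, and fix an integer $N>2KN_1(C_0+1)$. Hidden constants may now depend on $N$, and $k$ is always large.

Call the window $[k,k+N]$ *critical* if $u_{k+N}\ge\max\{u_k/2,2K^N\}$. In such a window, $u_j\ge2$ and $u_j\asymp u_k$, and (18) gives $\rho_j\asymp\rho_k$. By (18) and the arithmetic–geometric mean inequality,

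$$\sum_{j=k}^{k+N-1}l_{j+1}\ge\frac N{2K}>N_1(C_0+1).\tag{19}$$

By (6), $h_j\lesssim u_k\rho_k$ in the window. For $k\le i\le j\le k+N$, put $\tilde x_j=x_i+(h_i+\dots+h_{j-1})e_i$. By (9),

$$\|x_j-\tilde x_j\|\lesssim(h_i+\dots+h_{j-1})/u_k\lesssim\rho_k.\tag{20}$$

In particular, these points lie on a segment of Step 1.

*Step 3: a critical window has many long steps.* Call step $j$ *long* if $h_j\ge\eta_2u_k\rho_k$, where $\eta_2>0$ is a small constant. Consider a block of consecutive steps that are not long, starting at $i$. By (20), the vectors $\tilde g_j=g(\tilde x_j)$ satisfy $\|\tilde g_j-g_j\|\lesssim\eta_2\rho_j$ in this block. So, by (7),

$$l_{j+1}\le\frac{[\tilde g_{j+1}^T(\tilde g_{j+1}-\tilde g_j)]_+}{\|\tilde g_{j+1}\|^2}+O(\eta_2).$$

Take one piece from (a). Let $\tilde x_{j'}$ be the last of these points in the piece, and let $I$ index the components of nondecreasing modulus. The other components contribute nonpositively to the inner product. For a step within the piece, the quotient is therefore at most

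$$\frac{2K}{\|\tilde g_{j'}\|}\sum_{s\in I}\big(|\tilde g_{j+1}^{(s)}|-|\tilde g_j^{(s)}|\big).$$

These bounds telescope to at most $2Kn$ on the piece. At most $nN_0$ steps cross a cut, and each has $l_{j+1}\le1$. For small $\eta_2$, the sum of $l_{j+1}$ over the block is thus at most $C_0$. By (19), the window contains at least $N_1$ long steps.

*Step 4: step lengths.* In a critical window, use (20) with $i=k$. At the points $\tilde x_j$ we have $|F|\lesssim\rho_k$, and $N_1+1$ of them are pairwise at least $\eta_2u_k\rho_k$ apart. By (b), $u_k\rho_k\lesssim\rho_k^{1/m}$. Hence $V_k=u_k\Delta_k^{(1-1/m)/2}$ satisfies

$$V_{k+N}\le\max\{V_k/2,\,C\}$$

for a constant $C$, whether or not the window is critical. So $V_k$ is bounded, and (6) gives

$$h_k\lesssim u_k\sqrt{\Delta_k}\lesssim\Delta_k^{1/(2m)}.\tag{21}$$

*Step 5: the rate.* If $u_{k+N}\ge u_k/2$, then $\delta_j\gtrsim\Delta_j$ for some $j\in[k,k+N]$. In a critical window, this follows from (6) at a long step. Otherwise $u_{k+N}<2K^N$, and it follows from $\delta_j\gtrsim w_j^2$ at $j=k+N$.

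Suppose that $s'$ of $s$ successive windows, starting from a fixed index $k_0$, satisfy $u_{k+N}\ge u_k/2$. Then $1\le u_{k_0}K^{Ns'}2^{-(s-s')}$, so $s'\gtrsim s$ for large $s$. Each index belongs to at most two of the windows. Therefore $\Delta_k\to0$ R-linearly, and (21) completes the proof. □

## 4. Sharpness of the Convergence Conditions

**Theorem 4.** *Let $0<\sigma_1<1/2<\sigma_2<1$ and $\varepsilon>0$. For sufficiently small $\mu>0$, consider*

$$f(X,Y,t)=\frac\mu2(1+t^2)X^2+\frac12Y^2.$$

*There are an initial point and strong Wolfe steps for which the iterates of the NMHSDY method (3)–(4) are bounded and do not converge, and $\gamma_k\ge-\varepsilon$ for all $k$.*

This function satisfies $\|g\|^2\ge2\mu f$. Its stationary set is the $t$-axis, and every stationary point is Morse–Bott. The construction amplifies the component of $d_k$ along this axis faster than the gradient decays. The notation of this section is local.

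### 4.1. Two Cycles

For $X>0$, put $\varphi(t)=t/(1+t^2)$ and write

$$g=p\,(1,z,\chi),\quad p=\mu(1+t^2)X,\quad\chi=X\varphi(t),\quad \frac{p\,d}{\|g\|^2}=-(\xi,\zeta,T),\quad v=pT.$$

A step has the form $-p\tau(\xi,\zeta,T)$ with $\tau>0$. Primes denote values at the new point, and $m=p'/p$. The following identities are exact:

$$\xi+z\zeta+\chi T=1,\quad X'=X-p\tau\xi,\quad mz'=z-\tau\zeta,\quad t'=t-\tau v,\quad r=m(\xi+z'\zeta+\chi'T),$$

$$(\xi',\zeta',T')=mb\,(\xi,\zeta,T)+\gamma\,\frac{(1,z',\chi')}{1+z'^2+\chi'^2}.\tag{22}$$

Define the *gain* of the step by

$$G=\frac{mb\xi}{\xi'}=1-\frac{\gamma}{\xi'(1+z'^2+\chi'^2)}.\tag{23}$$

We choose a large $R$ first and a small $\mu$ afterwards. Constants in $O_R(\cdot)$ may depend on $R$, and those in $O(\cdot)$ may not. Neither depends on $\mu$. Call a state *low* if $|z|\le1$ and $\big|R|\zeta|-1\big|\le1/R$.

**Lemma 6.** *There are an integer $J$ and $c_*>0$ such that the following holds for large $R$ and small $\mu$. From each low state with $0<X\le1/4$ and $|t|+|v|\le\mu$, there are two sequences of $J+1$ strong Wolfe steps that end in a low state:*

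* *a growth cycle, whose gains are $1+O(1/R)$ and have product at least $1+c_*/R$;*
* *a restart cycle, whose first $J$ gains are $1+O(1/R)$ and whose last step gives $\beta=0$. These properties persist under small changes of the last step length.*

*In both cycles, $\tau\asymp R^2$, $1/4\le\xi\le2$, $z=O(R)$ and $\gamma\ge-2/R$.*

**Proof.** For the steps constructed below, $\tau=O(R^2)$, and (22) gives

$$|t'-t|+|v'|=O_R(|v|+\mu|t|).\tag{24}$$

So $t$ and $v$ remain $O_R(\mu)$ during a cycle. Then $\chi$, $\chi'$, $\chi T$, $\chi'T$, $m-1$ and $dm/d\tau$ are all $O_R(\mu)$; for example, $|\chi T|\le|tv|/\mu$. Up to errors $O_R(\mu)$, we have

$$\xi=1-z\zeta,\qquad1-r=(z-z')\zeta=\tau\zeta^2,\qquad(\xi',\zeta')=b(\xi,\zeta)+\gamma\frac{(1,z')}{1+z'^2},$$

$$\frac{g'^Ty}{\|g'\|^2}=\frac{z'(z'-z)}{1+z'^2},\qquad1-\frac{r^2}{(1+z'^2)\xi^2}\le\vartheta\le1.\tag{25}$$

By (4), $l$ is the truncation of $\vartheta g'^Ty/\|g'\|^2$ to $[0,1]$. Our states have $|\zeta|\asymp1/R$, so $z'$ is strictly monotone in $\tau$. We may thus specify a step by prescribing $z'$, and it depends continuously on $z'$ and on the state.

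Integrating the formula for $r$ along the step shows that the decrease of $f$, divided by its linear prediction, is $(1+r)/2+O_R(\mu)$. The strong Wolfe conditions therefore hold when $r$ lies in a fixed compact subset of $(-\bar\sigma,\sigma_2)$, where $\bar\sigma=\min\{1/2,1-2\sigma_1\}$.

*The first $J$ steps.* Fix $1=a_0>a_1>\dots>a_J=1/2$ with $J\ge2$ and $1-a_j/a_{j+1}>-\bar\sigma$. Define

$$Z_1=\frac1{a_1},\qquad Z_{j+1}=Z_j\Big(\frac{a_j}{a_{j+1}(1-a_j)}-1\Big)\quad(1\le j<J).$$

Then $1<Z_1<\dots<Z_J$. By the symmetry $Y\mapsto-Y$, we may assume that $\zeta>0$ initially. Prescribe $z_j=(-1)^jZ_jR$ for $1\le j\le J$. By induction from (25), the step to $z_j$ has $\tau>0$ and

$$r=1-\frac{a_{j-1}}{a_j}+O(1/R),\quad l=1+O(1/R),\quad\xi_j=a_j+O(1/R),\quad z_j\zeta_j=1-a_j+O(1/R).$$

These are strong Wolfe steps with $\gamma\ge1$. By (23), their gains are $1+O(R^{-2})$. By symmetry again, assume from now on that $z_J<0$.

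*The restart cycle.* Take $z'=-1/R$. Then $r=1/2+O(1/R)$, and $g'^Ty<0$ by (25). Hence $\beta=0$ and $R|\zeta'|=1+O(R^{-2})$. All required inequalities are strict.

*The growth cycle.* Replace $Z_J$ by a parameter $Z$ in a small fixed interval around it, with $Z>Z_1$. Then $\xi_J=\Xi(Z)+O(1/R)$, where

$$\Xi(Z)=\frac{a_{J-1}}{(1+Z/Z_{J-1})(1-a_{J-1})}$$

is strictly decreasing and $\Xi(Z_J)=1/2$. Take $z'=1$ in the last step. Then $r=\Xi(Z)+O(1/R)$, so all steps remain admissible if the interval is small. By (25), $\vartheta\ge1/2-O(1/R)$ and $g'^Ty/\|g'\|^2\ge R/2$. Hence $l=1$, $\gamma=2-1/(1-r)$, and

$$\zeta'=-\frac1{ZR+1}+\frac\gamma2+O_R(\mu)=1-\frac1{2(1-\Xi(Z))}+O(1/R).$$

The leading term changes sign at $Z_J$. By the intermediate value theorem, some $Z$ gives exactly $\zeta'=-1/R$. The new state is low, and

$$-\frac\gamma2=\frac1R-\frac1{ZR+1}+O_R(\mu).$$

So $\gamma\ge-2/R$. By (23), the last gain is $1+O(1/R)$ and is at least $1+(1-a_1)/R-O(R^{-2})$. We may take $c_*=(1-a_1)/2$. □

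### 4.2. A Bounded Nonconvergent Sequence

**Proof of Theorem 4.** Take $R\ge2/\varepsilon$ large. An *episode* starts at a low state with $d=-g$, $0<X_0\le1/4$ and $0<|t_0|\le\mu/2$; indices are counted from its start. Perform growth cycles until one of them ends with $|v|\ge\mu^2$ or $|t-t_0|\ge\mu^2$. Then perform one restart cycle.

Initially $|v|<\mu^2$. Applying (24) over at most two cycles, we find $C_1=C_1(R)\ge1$ such that, throughout the episode,

$$|v|+|t-t_0|\le C_1\mu^2.\tag{26}$$

We require $4C_1\mu\le1$, so that Lemma 6 applies at the start of each cycle.

*Every episode ends.* By symmetry, let $t_0>0$. Put $F=T/\xi-\chi$, so that $F_0=0$. The exact identities give

$$F'=G(F+\chi-\chi'),\qquad t'=t-(X-X')(F+X\varphi(t)),$$

$$\chi-\chi'=(X-X')\big[\varphi(t)+X's\,(F+X\varphi(t))\big],$$

where $s\in(0,1]$ is a value of the derivative of $\varphi$. In particular, $F_1>0$. Write $t^-=\max\{-t,0\}$. If $F\ge0$, then

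$$(t')^-\le t^-+(X-X')F,\qquad\chi-\chi'\ge-2(X-X')t^-.$$

For the iterates preceding the restart, put $\Gamma_k=G_0\cdots G_{k-1}$, $\hat F_k=F_k/\Gamma_k$ and $M_k=\max_{j\le k}\hat F_j$. By Lemma 6, $\Gamma_j\le2\Gamma_k$ for $j\le k$. If $F_0,\dots,F_k\ge0$, it follows that $t_k^-\le2X_0\Gamma_kM_k$ and

$$\hat F_{k+1}\ge\hat F_k-4X_0(X_k-X_{k+1})M_k.$$

Summing from an index at which $M_k$ is attained gives $\hat F_{k+1}\ge(1-4X_0^2)M_k\ge\frac34M_k$. By induction,

$$F_k\ge\tfrac34\hat F_1\Gamma_k>0\qquad(k\ge1).\tag{27}$$

Each growth cycle multiplies $p_k\Gamma_k$ by at least $(1+c_*/R)(1-O_R(\mu))>1$. In an infinite episode, $v_k=p_k\xi_k(F_k+\chi_k)$ would therefore tend to infinity, contradicting (26).

*Episodes can be repeated.* We can arrange that an episode ends with $t\ne0$. Indeed, if $v\ne0$ before the last step, a small change of its length suffices. If $v=0$ there, then $\chi=-F\ne0$, so $t'=t\ne0$.

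Suppose that $0<|t_0|\le2C_1\mu^2$. If $|t_0|\le C_1\mu^2$, then (26) gives $|t|\le2C_1\mu^2$ at the end. If $|t_0|>C_1\mu^2$, then $t$ keeps its sign, and (27) shows that $|t|$ decreases. In both cases the next episode starts with $0<|t|\le2C_1\mu^2$.

Start with any $X_0\in(0,1/4]$, $t_0=\mu^2$ and $Y_0=p_0/R$, and run infinitely many episodes. The iterates are bounded, since $X$ decreases, $z=O(R)$ and $|t|\le\mu$. As $\tau\ge1$, the stopping rule shows that every episode contains two iterates whose $t$-coordinates differ by at least $\mu^2$. Hence the sequence does not converge. □

**Remark 2.** The example shows that boundedness of $\mathbb L$ in Theorem 3 cannot be replaced by Assumption 1. It also shows that analyticity cannot be replaced by $C^\infty$.

To see the latter, take a smooth simple closed curve in the plane $Y=0$ that contains the segment $X=0$, $|t|\le1$. In a thin tube around the curve, replace $X$ in the formula for $f$ by the signed planar distance to the curve. Patch the result with a positive coercive function outside a smaller tube. The new function is $C^\infty$ and agrees with $f$ near the segment $|t|\le1/2$. For small $X_0$, the iterates are unchanged, $\mathbb L$ is bounded, and the PL inequality holds on $\mathbb L$. In particular, the threshold in Theorem 2 remains sharp for bounded level sets.

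## 5. Conclusions

The restriction (5) is not needed for the convergence theorem of [1]. Under a Morse–Bott hypothesis with locally Lipschitz Hessian, bounded iterates have finite length when $\sigma_2\le1/2$, and this threshold is exact when $\sigma_1<1/2$. For analytic objectives satisfying the PL inequality on a bounded initial level set, the iterates converge R-linearly for all Wolfe parameters.

We have not proved a rate in the second alternative of Theorem 2, nor convergence of the iterates at stationary points that are not Morse–Bott. The counterexample uses specially chosen Wolfe steps and makes no claim about any particular line search code.
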